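# Exact Worst-Case Variance of Primal-Dual Methods over Convex Programs with Application to Frequency Control under Capacity and Line Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—On a quadratic program, the $\mathcal H_2$ norm of the primal-dual method does not depend on the constraints, provided the output is weighted by the cost matrix. We determine the best constraint-independent bound for *every* input and output matrix, and for nonlinear programs. Fix the time constants, a positive definite lower bound on the curvature in the observed variables, and independent white noise on the primal and dual channels. We compute exactly the supremum of the time-averaged output variance over all differentiable convex-concave Lagrangians with this curvature. Any convex constraints, time-varying data and noise-free auxiliary variables are allowed. The supremum is given by a variational formula, which semidefinite programming evaluates to any accuracy. It has a closed form for collocated and for single-input single-output configurations, and it is approached by equality-constrained quadratic programs. The result concerns fluctuations about the mean, not the bias of the mean. As an application, we bound the dispatch variance of a distributed frequency controller with strongly convex costs, capacity limits and line limits.

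## I. INTRODUCTION

A primal-dual algorithm that runs online receives its problem data through noisy measurements. Its usefulness as a controller depends on how much of this noise reaches the decision variables.

Simpson-Porco, Poolla, Monshizadeh and Dörfler [1], [2] studied this question for quadratic programs with equality constraints. When the output is weighted by the cost matrix, they found that the $\mathcal H_2$ norm depends on neither the cost nor the constraints. For uniform parameters, they also computed the improvement obtained by augmenting the Lagrangian. They left open other outputs, general convex costs and inequality constraints, and they expected quadratic programs to be the most favorable case.

Once the output is changed, the constraints do matter. They can carry noise from one variable to another, and their multipliers can store it without loss. In a nonlinear program, the routing also changes with the state. We therefore ask: *for a given input and output, how much noise can the constraints and the nonlinearity deliver?*

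### A. Nonlinear Performance Analysis

Beyond the quadratic case, the available results include input-to-state stability [3], $\mathcal L_2$-gain estimates [4], and upper bounds on noise amplification obtained from integral quadratic constraints [5], [6]. Such variance bounds belong to robust $\mathcal H_2$ analysis, where the standard tests for stochastic noise are only sufficient [7].

For gradient flows with isotropic noise, the Brascamp–Lieb inequality [8] bounds the variance by the inverse Hessian. It relies on an explicit stationary density, which primal-dual dynamics generally lack. We know of no earlier exact worst-case variance for general input and output matrices.

Our proof treats the eigenvalues of a covariance matrix as temperatures, a viewpoint that goes back to [9]. When all data matrices are diagonal, our variational formula reduces to the information disclosure problem of Rayo and Segal [10]. Monotone curves are known to solve the dual of that problem [11], [12], and Lemma 3.4 below is a matrix counterpart of this fact. Fast skew-symmetric couplings, which we use for the lower bound, also appear in [13].

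### B. Contributions

Section II defines the class of programs and reduces the variance to a time-varying Lyapunov equation.

Section III gives the exact supremum of the variance over this class (Theorem 3.1). The input and output matrices, the time constants and the curvature bound need not be uniform, matched or commuting. Quadratic programs turn out to be the *least* favorable members of the class. In fact, the time-averaged covariance of any member is dominated, up to an arbitrarily small error, by the covariance of a single quadratic program (Corollary 3.2). The supremum ranges over the constraints as well as the cost, so for one prescribed set of constraints it is only an upper bound.

Section IV applies the method to frequency regulation. The augmented-controller formula of [1] remains a bound on the dispatch variance under capacity limits, and each congested line adds at most one fixed increment to it (Theorem 4.1).

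*Notation:* For a symmetric matrix $M$ we write $M[e]=e^\top Me$. The norm $\|\cdot\|$ is Euclidean or spectral. For a random vector $y$ with an independent copy $y'$, we write $\operatorname{Var}y=\frac12\mathbb E\|y-y'\|^2$, which is the trace of its covariance.

## II. REVIEW OF PRIMAL-DUAL METHODS AND OUTPUT VARIANCE

### A. The Primal-Dual Method

Let $x\in\mathbb R^n$ be the primal variables that are disturbed or observed, and let $\nu\in\mathbb R^r$ be the disturbed multipliers. A program may have any finite number of further primal variables $x'$ and multipliers $\nu'$. Write $z=(x,x',\nu,\nu')$, and fix a matrix $D\succ0$ of size $n$.

A Lagrangian $L(t,z)$ is **admissible** if it is differentiable in $z$, its gradient is continuous in $(t,z)$, and $L-\frac12D[x]$ is convex in $(x,x')$ and concave in $(\nu,\nu')$.

For example, consider minimizing $f(u)$, where $u=(x,x')$, subject to $Su=b$ and $g_j(u)\le0$. Suppose that $f-\frac12D[x]$ and the $g_j$ are convex and $C^1$. The Lagrangian

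$$f(u)+\nu^\top(Su-b)+\sum_j\frac{\max\{0,\nu_j'+\rho g_j(u)\}^2-\nu_j'^2}{2\rho},\qquad\rho>0,$$

is admissible [14]. If the equality constraints are also augmented, the curvature of the penalty can be included in $D$.

The disturbed primal-dual dynamics are

$$\begin{aligned}\tau_x\dot x&=-\nabla_xL+B_1\eta_1,&\qquad\tau_{x'}\dot x'&=-\nabla_{x'}L,\\ \tau_\nu\dot\nu&=\nabla_\nu L+B_2\eta_2,&\qquad\tau_{\nu'}\dot\nu'&=\nabla_{\nu'}L,\end{aligned}\qquad y=Cx.\tag{1}$$

Here $\eta_1,\eta_2$ are independent unit white noises, and the time-constant matrices are positive definite and diagonal. The data $(D,\tau_x,\tau_\nu,B_1,B_2,C)$ are fixed, and everything else is arbitrary.

We abbreviate (1) as $\tau\dot z=-F(t,z)+B\eta$. The saddle gradient of a convex-concave function is monotone, so

$$(z-\tilde z)^\top\big(F(t,z)-F(t,\tilde z)\big)\ge D[x-\tilde x].\tag{2}$$

### B. Variance and the Variational Equation

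For a deterministic initial state and a horizon $T>0$, we measure performance by

$$J_T=\frac1T\int_0^T\operatorname{Var}y(t)\,dt.\tag{3}$$

For a stable linear time-invariant system, $J_T$ increases to the squared $\mathcal H_2$ norm as $T\to\infty$. No stability assumption is needed to define it.

The scaling $z\mapsto\tau^{1/2}z$ replaces each symmetric matrix $M$ used below by $\tau^{-1/2}M\tau^{-1/2}$. It preserves matrix inequalities and turns $\operatorname{Tr}(\tau^{-1}M)$ into a plain trace. We therefore take $\tau=I$ in the proofs.

Consider $\dot z=-F(t,z)+B\eta$ with $F$ continuous and monotone in $z$, and an output $h(z)$. Choose monotone fields $F_j\to F$ and outputs $h_j\to h$, converging locally uniformly. Assume that $F_j$ and $\partial_zF_j$ are continuous, and that $h_j$ is $C^1$ with bounded derivative.

Let $z_j$ solve the equation with field $F_j$, with the Brownian motion replaced by its polygonal interpolation of mesh $T/j$. Along $z_j$, put $A_j=\partial_zF_j$ and $W_j=(\partial h_j)^\top\partial h_j$, and define

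$$\dot\Sigma_j=-A_j\Sigma_j-\Sigma_jA_j^\top+BB^\top,\qquad\Sigma_j(0)=0.\tag{4}$$

**Lemma 2.1 (Reduction to a Lyapunov Equation):** Almost surely $z_j\to z$ uniformly on $[0,T]$, and

$$\int_0^T\operatorname{Var}h(z(t))\,dt\le\liminf_{j\to\infty}\mathbb E\int_0^T\operatorname{Tr}(W_j\Sigma_j)\,dt.$$

*Proof:* Let $w$ be the integrated input, a continuous path. Then $v=z-w$ solves $\dot v=-F(t,v+w)$. Monotonicity gives uniqueness and the bound $\frac d{dt}\|v\|\le\|F(t,w)\|$, so solutions are global. The same bound holds for the approximations. Convergence follows from the Arzelà–Ascoli theorem and uniqueness.

The state $z_j(t)$ is a $C^1$ function of the normalized Brownian increments $\xi_l$. Let $\Phi(t,s)$ be the transition matrix of $-A_j$, which is a contraction for $s\le t$. If $I_l$ is the $l$th mesh interval, then

$$\frac{\partial z_j(t)}{\partial\xi_l}=|I_l|^{-1/2}\int_{I_l\cap[0,t]}\Phi(t,s)B\,ds.$$

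The Gaussian Poincaré inequality states that $\operatorname{Var}\varphi(\xi)\le\mathbb E\|\nabla\varphi(\xi)\|^2$ for a standard Gaussian vector $\xi$ and a $C^1$ function $\varphi$ [15]. Applying it to each output component and using Cauchy–Schwarz gives

$$\operatorname{Var}h_j(z_j(t))\le\mathbb E\int_0^t\|\partial h_j(z_j(t))\,\Phi(t,s)B\|_F^2\,ds=\mathbb E\operatorname{Tr}\big(W_j(t)\Sigma_j(t)\big).$$

Fatou's lemma completes the proof. □

## III. WORST-CASE PERFORMANCE OF PRIMAL-DUAL METHODS

Set $N=B_1B_1^\top$, $W=C^\top C$ and $\gamma=\|CD^{-1/2}\|$. Define

$$\Psi=\sup\left\{\sum_k\frac{W[e_k]\,N[e_k]}{D[e_k]}\ :\ \sum_ke_ke_k^\top=\tau_x^{-1}\right\},\tag{5}$$

where the supremum is over finite families of nonzero vectors in $\mathbb R^n$.

**Theorem 3.1 (Exact Worst-Case Variance):** Let

$$\boxed{J^\star=\frac12\Psi+\frac{\gamma^2}2\operatorname{Tr}\big(B_2^\top\tau_\nu^{-1}B_2\big).}\tag{6}$$

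(i) For every admissible Lagrangian, initial state and horizon, the system (1) satisfies $J_T\le J^\star$.

(ii) $J^\star$ is the supremum of the squared $\mathcal H_2$ norm of (1) over admissible, time-invariant, strictly convex quadratic programs with linearly independent equality constraints. These programs may use auxiliary variables and multipliers.

(iii) The quantity $\Psi$ also equals

$$\min\big\{\operatorname{Tr}(\tau_x^{-1}Y)\ :\ Y=Y^\top,\ \ W[e]N[e]\le Y[e]D[e]\ \text{ for all }e\big\}.\tag{7}$$

Each vector $e_k$ in (5) can be read as a mode. It receives noise power $N[e_k]$ and has damping $D[e_k]$, so it settles at the temperature $N[e_k]/(2D[e_k])$. The output sees it with weight $W[e_k]$. The theorem says that the worst a program can do is to split the space into such modes and isolate them from one another. Nonlinearity, inequality constraints and time variation add nothing.

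For the cost-weighted output $W=D/2$, every family in (5) has the same value. Then (6) becomes

$$\tfrac14\operatorname{Tr}(B_1^\top\tau_x^{-1}B_1)+\tfrac14\operatorname{Tr}(B_2^\top\tau_\nu^{-1}B_2),$$

which is the formula of [1, Theorem 3.1].

The extremal programs depend on the output. For a given nonlinear program, however, one quadratic program serves as a comparison for all outputs.

**Corollary 3.2 (Covariance Domination):** For every admissible Lagrangian, initial state, $T>0$ and $\delta>0$, there is a quadratic program as in Theorem 3.1(ii) whose steady-state covariance $P$ of $x$ satisfies

$$\frac1T\int_0^T\operatorname{Cov}x(t)\,dt\preceq P+\delta I.$$

### A. The Upper Bound

We begin with the dual formula.

*Proof of Theorem 3.1(iii):* For $M\succeq0$, let $\psi(M)$ be the supremum in (5) with $M$ in place of $\tau_x^{-1}$. It is finite, since each term is at most $\gamma^2N[e_k]$. It is positively homogeneous, and taking unions of families shows that it is superadditive. Hence it is concave.

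At the interior point $\tau_x^{-1}$, the function $\psi$ has a supergradient $Y$. By homogeneity, $\psi(M)\le\operatorname{Tr}(YM)$ for all $M\succeq0$, with equality at $\tau_x^{-1}$. Taking $M=ee^\top$ shows that $Y$ is feasible in (7). Conversely, any feasible $Y$ bounds the sum in (5) by $\sum_kY[e_k]=\operatorname{Tr}(\tau_x^{-1}Y)$. □

The next lemma is the central estimate. Its storage function is a nonlinear function of the spectrum of the covariance. Such a function is unaffected by the skew-symmetric part of the Jacobian, through which the multipliers couple to the primal variables.

**Lemma 3.3 (Spectral Dissipation Inequality):** Let $A,\mathcal D,\mathcal N,\mathcal W,\mathcal Y$ be continuous square-matrix functions on $[0,T]$. Assume that the last four are symmetric, that $\mathcal N\succeq0$, and that $A+A^\top\succeq2\mathcal D$. Let

$$\dot\Sigma=-A\Sigma-\Sigma A^\top+\mathcal N,\qquad\Sigma(0)=0.$$

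Suppose that a continuous nondecreasing function $m:[0,\infty)\to[0,\infty)$ satisfies

$$\mathcal Y(t)\succeq\lambda\mathcal W(t)+m(\lambda)\big(\mathcal N(t)-\lambda\mathcal D(t)\big)\qquad\text{for all }\lambda\ge0\text{ and all }t.\tag{8}$$

Then

$$\int_0^T\operatorname{Tr}(\mathcal W\Sigma)\,dt\le\frac12\int_0^T\operatorname{Tr}\mathcal Y\,dt.$$

*Proof:* Note that $\Sigma\succeq0$. Put $\phi(\lambda)=\int_0^\lambda m$ and $V=\operatorname{Tr}\phi(2\Sigma)$. Then $V\ge0$, $V(0)=0$ and $\dot V=2\operatorname{Tr}(m(2\Sigma)\dot\Sigma)$.

At a fixed time, take an orthonormal basis with $2\Sigma e_k=\lambda_ke_k$. In this basis,

$$\dot\Sigma[e_k]=\mathcal N[e_k]-\lambda_ke_k^\top Ae_k\le\mathcal N[e_k]-\lambda_k\mathcal D[e_k].$$

Multiply by $m(\lambda_k)\ge0$, and apply (8) to the vector $e_k$ with $\lambda=\lambda_k$. Summing over $k$ gives

$$\tfrac12\dot V\le\sum_k\big(\mathcal Y[e_k]-\lambda_k\mathcal W[e_k]\big)=\operatorname{Tr}\mathcal Y-2\operatorname{Tr}(\mathcal W\Sigma).$$

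Integration over $[0,T]$ proves the claim. □

The constant choice $m\equiv\gamma^2$ is the usual energy argument. It replaces $\Psi$ by $\gamma^2\operatorname{Tr}(\tau_x^{-1}N)$, which can be too large by a factor approaching $n$. For instance, take $\tau_x=W=N=I$ and $D=\operatorname{diag}(1,\rho,\dots,\rho)$ with $\rho\ge1$. The energy argument gives $n$, whereas $\Psi=1+(n-1)/\rho$ by Corollary 3.5 below.

We now show that a nonconstant $m$ removes this loss entirely. We use the S-lemma [16]. It states that if quadratic forms $p,q$ satisfy $p\ge0$ wherever $q\ge0$, and $q$ is positive somewhere, then $p-sq\ge0$ everywhere for some $s\ge0$.

**Lemma 3.4 (Monotone Multiplier):** Let $Y$ be feasible in (7), and let $\delta>0$. There is a continuous nondecreasing function $m:[0,\infty)\to[0,\gamma^2]$ such that

$$Y+\delta\gamma^2D\succeq\lambda W+m(\lambda)(N-\lambda D)\qquad\text{for all }\lambda\ge0.$$

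*Proof:* Let $m_0(\lambda)$ be the supremum of $0$ and of the numbers

$$\frac{\lambda W[e]-Y[e]}{\lambda D[e]-N[e]}=\frac{W[e]}{D[e]}-\frac{Y[e]-W[e]N[e]/D[e]}{\lambda D[e]-N[e]},$$

taken over all $e$ with $\lambda D[e]>N[e]$. By feasibility, the last numerator is nonnegative. Each of these numbers is therefore at most $\gamma^2$ and is nondecreasing in $\lambda$. The set of vectors $e$ also grows with $\lambda$. Thus $m_0$ is nondecreasing, with values in $[0,\gamma^2]$.

Fix $\lambda$, and put $p=Y-\lambda W$ and $q=N-\lambda D$. Feasibility shows that $p[e]\ge0$ whenever $q[e]\ge0$. We claim that $p\succeq m_0(\lambda)q$.

Where $q[e]<0$, the claim is the definition of $m_0$. Where $q[e]=0$, it holds because $p[e]\ge0$. If $q$ is positive somewhere, the S-lemma gives $s\ge0$ with $p\succeq sq$. The definition of $m_0$ forces $s\ge m_0(\lambda)$, so the claim also holds where $q[e]>0$.

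Consequently, for $\lambda'\in[\lambda,\lambda+\delta]$,

$$Y\succeq\lambda'W+m_0(\lambda')(N-\lambda'D)\succeq\lambda W+m_0(\lambda')(N-\lambda D)-\delta\gamma^2D.$$

Average over $\lambda'$, and take $m(\lambda)=\delta^{-1}\int_\lambda^{\lambda+\delta}m_0$. □

*Proof of Theorem 3.1(i):* Let $Y$ be optimal in (7), and let $m$ be given by Lemma 3.4. Write $N_2=B_2B_2^\top$. In the block order $(x,x',\nu,\nu')$, set

$$\begin{aligned}\mathcal D&=\operatorname{diag}(D,0,0,0),&\qquad\mathcal N&=\operatorname{diag}(N,0,N_2,0),\\ \mathcal W&=\operatorname{diag}(W,0,0,0),&\qquad\mathcal Y&=\operatorname{diag}(Y+\delta\gamma^2D,\,0,\,\gamma^2N_2,\,0).\end{aligned}$$

Since $m\le\gamma^2$, inequality (8) holds in every block.

Let $F_j$ be mollifications of $F$ in $z$. They inherit (2), so $A_j+A_j^\top\succeq2\mathcal D$ along every sample path. Lemmas 2.1 and 3.3 give

$$2J_T\le\operatorname{Tr}\mathcal Y=\Psi+\delta\gamma^2\operatorname{Tr}D+\gamma^2\operatorname{Tr}N_2.$$

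Let $\delta\to0$. □

### B. Extremal Quadratic Programs

*Proof of Theorem 3.1(ii):* Consider any pairs $(a_k,b_k)\in\mathbb R^n\times\mathbb R^r$, $k=1,\dots,K$, with

$$\sum_ka_ka_k^\top=I_n,\qquad\sum_kb_kb_k^\top=I_r.\tag{9}$$

We first show that the matrix

$$P_0=\sum_{k:\,a_k\ne0}\frac{N[a_k]+N_2[b_k]}{2D[a_k]}\,a_ka_k^\top\tag{10}$$

is a limit of steady-state covariances of $x$.

By (9), there are orthogonal $K\times K$ matrices $U$ and $V$ whose $k$th rows have the form $(a_k^\top,\tilde a_k^\top)$ and $(b_k^\top,\tilde b_k^\top)$. Let $\Omega=\operatorname{diag}(1,2,\dots,K)$. For $\varepsilon,\kappa>0$, consider the program

$$\text{minimize }\ \tfrac12D[x]+\tfrac\varepsilon2\|x'\|^2\qquad\text{subject to }\ \kappa V^\top\Omega U\begin{bmatrix}x\\x'\end{bmatrix}=0.$$

Its first $r$ multipliers are $\nu$, and the others are $\nu'$. Appending one decoupled variable with a quadratic cost gives fewer constraints than variables, as assumed in [1]. The program is admissible, and its dynamics are exponentially stable [1, Lemma 2.1].

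Use the coordinates $\xi=U(x,x')$ and $\zeta=V(\nu,\nu')$. The steady-state covariance $X_\kappa$ of $(\xi,\zeta)$ solves

$$(\Delta+\kappa\Xi)X_\kappa+X_\kappa(\Delta+\kappa\Xi)^\top=\bar N,\tag{11}$$

where $\bar N$ is the noise intensity in these coordinates and

$$\Delta=\begin{bmatrix}U\operatorname{diag}(D,\varepsilon I)U^\top&0\\0&0\end{bmatrix},\qquad\Xi=\begin{bmatrix}0&\Omega\\-\Omega&0\end{bmatrix}.$$

Let $\Pi_k$ be the coordinate projection onto $(\xi_k,\zeta_k)$. It commutes with $\Xi$, so (11) gives

$$2\operatorname{Tr}(\Pi_k\Delta X_\kappa)=\operatorname{Tr}(\Pi_k\bar N)=N[a_k]+N_2[b_k].\tag{12}$$

Moreover, $\operatorname{Tr}(\Pi_k\Delta)=D[a_k]+\varepsilon\|\tilde a_k\|^2>0$.

A symmetric matrix that commutes with $\Xi$ has the form $\sum_k\theta_k\Pi_k$. Indeed, it commutes with $\Xi^2=-\sum_kk^2\Pi_k$, so it is block diagonal. Each symmetric $2\times2$ block commutes with a quarter turn, so it is scalar.

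The matrices $X_\kappa$ stay bounded as $\kappa\to\infty$. Otherwise, a subsequence of $X_\kappa/\|X_\kappa\|$ would converge to a nonzero matrix. By (11), this limit would commute with $\Xi$. By (12), all its coefficients $\theta_k$ would vanish, a contradiction.

The same two equations now identify every limit point of $X_\kappa$, and so

$$X_\kappa\to\sum_k\frac{N[a_k]+N_2[b_k]}{2\big(D[a_k]+\varepsilon\|\tilde a_k\|^2\big)}\,\Pi_k.$$

Since $x=\sum_k\xi_ka_k$, letting $\kappa\to\infty$ and then $\varepsilon\to0$ yields (10).

It remains to choose the pairs. Take any family $\{e_l\}$ from (5). If $r=0$, use $a_l=e_l$. Otherwise, take an orthonormal basis $v_1,\dots,v_n$ with $W[v_1]=\gamma^2D[v_1]$, and let $u_1,\dots,u_r$ be the standard basis of $\mathbb R^r$. For $0<s<1$, use the pairs

$$\big(\sqrt{1-s}\,e_l,\ 0\big),\qquad\big(\sqrt{s/r}\,v_1,\ u_j\big)\quad(1\le j\le r),\qquad\big(\sqrt s\,v_i,\ 0\big)\quad(i\ge2).$$

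They satisfy (9), and

$$2\operatorname{Tr}(WP_0)\ge(1-s)\sum_l\frac{W[e_l]N[e_l]}{D[e_l]}+\gamma^2\operatorname{Tr}N_2.$$

Let $s\to0$ and take the supremum over $\{e_l\}$. Together with part (i), this proves (ii). □

The Hessian of these programs in $x$ is exactly $D$. An additional upper bound on the curvature in $x$ therefore cannot improve (6).

*Proof of Corollary 3.2:* Let $\mathcal C$ be the set of matrices (10). It is bounded, because $2\operatorname{Tr}(DP_0)\le\operatorname{Tr}N+\operatorname{Tr}N_2$. It is convex, because two families satisfying (9) can be scaled by $\sqrt s$ and $\sqrt{1-s}$ and then united.

Let $\bar P$ be the time-averaged covariance. The preceding proofs show that

$$\operatorname{Tr}(W\bar P)\le\sup_{P_0\in\mathcal C}\operatorname{Tr}(WP_0)\qquad\text{for every }W\succeq0.$$

Suppose that $\bar P$ lay outside the closed convex set $\overline{\mathcal C}-\{M:M\succeq0\}$. A separating functional would be positive semidefinite and would contradict this inequality. Hence $\bar P$ is dominated by an element of $\overline{\mathcal C}$, and every such element is a limit of covariances of quadratic programs. □

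### C. Evaluating the Worst Case

Consider the unconstrained flow $\tau_x\dot x=-Dx+v$. Let

$$g_{cb}(t)=c^\top e^{-\tau_x^{-1}Dt}\tau_x^{-1}b$$

be its impulse response from the input direction $b$ to the output $c^\top x$.

**Corollary 3.5 (Closed Forms):** Suppose that $B_2=0$.

(i) If $N=\beta W$ for some $\beta\ge0$, then $J^\star$ is the squared $\mathcal H_2$ norm of the unconstrained flow with $v=B_1\eta_1$ and $y=Cx$.

(ii) If $B_1=b$ and $C=c^\top$ for vectors $b,c$, then

$$J^\star=\frac12\int_0^\infty\big(g_{cb}(t)^2+g_{bb}(t)\,g_{cc}(t)\big)\,dt.$$

*Proof:* In both cases, $W[e]N[e]=M[e]^2$ for a symmetric matrix $M$. In (i) we take $M=\sqrt\beta\,W$, and in (ii) we take $M=\frac12(bc^\top+cb^\top)$. Let

$$\Lambda=2\int_0^\infty e^{-Dt}Me^{-Dt}\,dt,\qquad\text{so that}\qquad D\Lambda+\Lambda D=2M.$$

Then $M[e]=e^\top D\Lambda e$. By Cauchy–Schwarz, $Y=\Lambda D\Lambda$ is feasible in (7). Equality holds at the eigenvectors of $\Lambda$, and an orthonormal eigenbasis is a family allowed in (5). Hence

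$$\Psi=\operatorname{Tr}(\Lambda D\Lambda)=\operatorname{Tr}(M\Lambda)=2\int_0^\infty\operatorname{Tr}\big(Me^{-Dt}Me^{-Dt}\big)\,dt.$$

Substituting the two choices of $M$ gives the result. □

The maximization in this proof is the one that defines the quantum Fisher information [17].

By part (i), constraints never raise the variance above its unconstrained value when noise and output are collocated. Part (ii) quantifies how far they can raise it otherwise. For example, let $D=\tau_x=I$, and let $b,c$ be orthogonal unit vectors. The unconstrained variance is zero, and the worst case is exactly $1/4$.

For general data, $\Psi$ can be computed by semidefinite programming.

**Proposition 3.6 (Semidefinite Evaluation):** Let $\gamma>0$, $\epsilon>0$ and $\ell\ge1$, and put $s_j=\gamma^2(1+\epsilon)^{-j}$. Let $\Psi_\ell$ be the infimum of $\operatorname{Tr}(\tau_x^{-1}Y)$ over $Y\succeq0$ and $\lambda_1,\dots,\lambda_\ell\ge0$, subject to

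$$Y\succeq s_jN+\lambda_j(W-s_jD),\qquad j=1,\dots,\ell.$$

Then

$$\Psi_\ell\le\Psi\le(1+\epsilon)\Psi_\ell+s_\ell\operatorname{Tr}(\tau_x^{-1}N).$$

*Proof:* If $Y$ is feasible in (7), then $W[e]\ge s_jD[e]$ implies $Y[e]\ge s_jN[e]$. Since $s_j<\gamma^2$, the S-lemma applies and supplies $\lambda_j$. This gives the first inequality.

Conversely, let $Y$ satisfy the matrix inequalities. If $s_j\le W[e]/D[e]\le s_{j-1}$, then

$$(1+\epsilon)Y[e]\ge s_{j-1}N[e]\ge W[e]N[e]/D[e].$$

If instead $W[e]/D[e]<s_\ell$, the right-hand side is at most $s_\ell N[e]$. Thus $(1+\epsilon)Y+s_\ell N$ is feasible in (7). □

### D. Performance of Augmented Primal-Dual Methods

Suppose that the cost has curvature at least $Q\succ0$ in $x$, and that the constraints $Sx=b$ are augmented with gain $\rho$. Then Theorem 3.1 applies with $D=Q+\rho S^\top S$, whatever other constraints are present. The bound $J^\star$ is nonincreasing in $\rho$, by (5) and the definition of $\gamma$. This holds for every choice of inputs, outputs and time constants.

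Now take the uniform parameters of [1, Theorem 3.2]: $Q=qI$, $\tau_x=\tau_1I$, $B_1=b_1I$ and $W=\frac q2I$. Let $S$ have $r$ nonzero singular values $\sigma_i$, and let the noise be primal only. Corollary 3.5(i) gives

$$J^\star=\frac{b_1^2}{4\tau_1}\left(n-r+\sum_{i=1}^r\frac q{q+\rho\sigma_i^2}\right).$$

This is the value computed in [1] for the quadratic cost. No other cost with at least this curvature, and no additional convex constraint in an admissible Lagrangian, can produce a larger variance.

The dual noise behaves differently. Here $\gamma^2=1/2$ whenever $r<n$, so augmentation does not reduce the second term of (6).

## IV. APPLICATION TO DISTRIBUTED OPTIMAL FREQUENCY REGULATION

Lemma 3.3 allows the damping and the output weight to vary along the trajectory. We use this freedom for a controller whose output is nonlinear and whose curvature vanishes when generators saturate.

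### A. Frequency Regulation with Capacity and Line Limits

Consider a connected network with $n$ buses and incidence matrix $E$. Bus $i$ has nominal injection $P_i^*$ and supplies reserve power $p_i$ at cost $c_i(p_i)$. Each $c_i$ is closed, proper and $k$-strongly convex for a common $k>0$. Capacity limits are imposed by setting $c_i=+\infty$ outside an interval.

The dispatch problem is

$$\text{minimize }\sum_ic_i(p_i)\qquad\text{subject to }\ P^*+p=E\varphi,\quad|\varphi_e|\le\bar\varphi_e,\tag{13}$$

with line limits $\bar\varphi_e\in[0,\infty]$. On a tree, $\varphi$ is the vector of DC power flows. On a meshed network, (13) is the transport model.

Let $p_i(\mu_i)=\arg\min_p\{c_i(p)+\mu_ip\}$, and let $\operatorname{sat}$ denote the projection onto the line limits. For $\rho>0$, the proximal augmented Lagrangian flow [18] for the dual of (13) is

$$\begin{aligned}\tau_1\dot\mu&=p(\mu)+P^*-E\varphi+b\eta,\\ \tau_2\dot\nu&=(\varphi-\nu)/\rho,\\ \varphi&=\operatorname{sat}(\nu+\rho E^\top\mu),\end{aligned}\tag{14}$$

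where $\tau_1,\tau_2,b>0$ are scalars.

The controller communicates only along lines. Its undisturbed equilibria satisfy the optimality conditions of (13). With $c_i(p)=kp^2/2$ and no limits, it is the augmented controller of [1]. As there, $p$ drives the swing dynamics in cascade, so the map from $\eta$ to $p$ is determined by (14) alone.

### B. Variance of the Dispatch

Call line $e$ *congested* at time $t$ if $|\nu_e+\rho(E^\top\mu)_e|\ge\bar\varphi_e$. Let $\mathcal L(t)$ be the Laplacian of the uncongested lines. Let $\bar n_c$ be the expected number of congested lines, averaged over $[0,T]$.

**Theorem 4.1 (Constrained Frequency Controller Performance):** Let $P^*(t)$ be deterministic and continuous, and take the output $y=\sqrt{k/2}\,p$. For every deterministic initial state and every $T>0$, the system (14) satisfies

$$J_T\le\frac{b^2}{4\tau_1}\cdot\frac1T\int_0^T\mathbb E\operatorname{Tr}\big(I+k\rho\mathcal L(t)\big)^{-1}dt\le\frac{b^2}{4\tau_1}\left(1+\sum_{i=1}^{n-1}\frac1{1+k\rho\sigma_i^2}+\bar n_c\right),\tag{15}$$

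where $\sigma_1,\dots,\sigma_{n-1}$ are the nonzero singular values of $E$.

*Proof:* Each $p_i(\cdot)$ is nonincreasing and $1/k$-Lipschitz. Mollify these functions and the scalar saturations at scale $1/j$. The Jacobian of the resulting field is

$$A_j=\begin{bmatrix}H+R&E\Theta\\-\Theta E^\top&(I-\Theta)/\rho\end{bmatrix},\qquad R=\rho E\Theta E^\top.$$

Here $H$ and $\Theta$ are diagonal, with $0\preceq H\preceq I/k$ and $0\preceq\Theta\preceq I$. The symmetric part of $A_j$ dominates $\operatorname{diag}(H+R,0)$.

We apply Lemma 3.3 to the output $\sqrt k\,p$. On the $\mu$ block, take

$$\mathcal D=H+R,\qquad\mathcal N=b^2I,\qquad\mathcal W=kH^2\preceq H,\qquad\mathcal Y=b^2(I+kR)^{-1},$$

and take zero on the $\nu$ block. Put $s=\lambda/(kb^2)$ and $m(\lambda)=\min\{s,1\}$.

For $s\ge1$, the right-hand side of (8) is at most

$$b^2I-\lambda R\preceq b^2(I-kR)\preceq\mathcal Y.$$

For $s\le1$, we have $\lambda H\preceq sb^2I$, so it is at most

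$$(1-s)\lambda H+sb^2I-s\lambda R\preceq b^2\big(2sI-s^2(I+kR)\big)\preceq\mathcal Y.$$

The last step is the scalar inequality $2s-s^2a\le1/a$ for $a>0$. Thus (8) holds. Restoring the time constants, Lemmas 2.1 and 3.3 give

$$k\int_0^T\operatorname{Var}p\,dt\le\frac{b^2}{2\tau_1}\liminf_{j\to\infty}\mathbb E\int_0^T\operatorname{Tr}(I+kR_j)^{-1}dt,$$

where $R_j$ denotes $R$ along the $j$th approximation.

If line $e$ is uncongested at time $t$ on the limiting path, then $\Theta_{ee}=1$ at that time for all large $j$. Hence $R_j(t)\succeq\rho\mathcal L(t)$ for all large $j$. The integrand is bounded by $n$, so the reverse Fatou lemma gives the first inequality in (15).

For the second inequality, consider

$$(I+k\rho\mathcal L(t))^{-1}-(I+k\rho EE^\top)^{-1}.$$

This matrix is at most $I$, and its rank is at most the number of congested lines. Its trace is therefore at most that number. □

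Without line limits, $\bar n_c=0$, and (15) is the expression in [1, Theorem 4.2]. That expression thus bounds the dispatch variance for all $k$-strongly convex costs and all capacity limits. For $\rho$ of order $k^{-1}\sum_i\sigma_i^{-2}$, it is of order $b^2/\tau_1$, independently of network size.

With line limits, each congested line adds at most $b^2/(4\tau_1)$. The number $\bar n_c$ depends on the operating conditions and on the controller, and we do not bound it.

The first inequality in (15) is sharp. Take a tree with costs $kp^2/2$, no capacity limits, and every $\bar\varphi_e\in\{0,\infty\}$. The network splits into independent zones, and [1, Theorem 4.2] gives equality in each zone as $T\to\infty$.

## V. CONCLUSIONS

We have computed the largest output variance that the primal-dual method can exhibit over convex programs with a given curvature bound, for arbitrary input and output matrices and independent primal and dual noise. The value is approached by quadratic programs and can be evaluated by semidefinite programming. The upper bound comes from a storage function of the covariance spectrum, which also yields a sharp variance bound for a frequency controller with capacity and line limits.

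Three questions remain. First, noise can shift the mean of a nonlinear system away from the optimizer, and our bounds do not control this shift. Second, the extremal programs use dense constraints and auxiliary variables, so prescribed constraints or separable costs may have a smaller worst case. Third, we have treated continuous vector fields driven by white Gaussian noise. The upper bound passes to limits in distribution of such systems by Fatou's lemma, but jump disturbances such as generator trips need a different analysis.

## REFERENCES

[1] J. W. Simpson-Porco, B. K. Poolla, N. Monshizadeh, and F. Dörfler, "Quadratic performance of primal-dual methods with application to secondary frequency control of power systems," in *IEEE Conf. on Decision and Control*, 2016.

[2] J. W. Simpson-Porco, B. K. Poolla, N. Monshizadeh, and F. Dörfler, "Input-output performance of linear-quadratic saddle-point algorithms with application to distributed resource allocation problems," *IEEE Transactions on Automatic Control*, vol. 65, 2020, arXiv:1803.02182.

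[3] A. Cherukuri, E. Mallada, S. Low, and J. Cortés, "The role of convexity in saddle-point dynamics: Lyapunov function and robustness," *IEEE Transactions on Automatic Control*, vol. 63, 2018.

[4] J. W. Simpson-Porco, "Input/output analysis of primal-dual gradient algorithms," in *Allerton Conf. on Communication, Control, and Computing*, 2016.

[5] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, 2016.

[6] H. Mohammadi and M. R. Jovanović, "On the noise amplification of primal-dual gradient flow dynamics based on proximal augmented Lagrangian," in *American Control Conference*, 2022.

[7] F. Paganini and E. Feron, "Linear matrix inequality methods for robust $\mathcal H_2$ analysis: A survey with comparisons," in *Advances in Linear Matrix Inequality Methods in Control*. SIAM, 2000.

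[8] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, vol. 22, 1976.

[9] R. W. Brockett and J. C. Willems, "Stochastic control and the second law of thermodynamics," in *IEEE Conf. on Decision and Control*, 1978.

[10] L. Rayo and I. Segal, "Optimal information disclosure," *Journal of Political Economy*, vol. 118, 2010.

[11] D. Kramkov and Y. Xu, "An optimal transport problem with backward martingale constraints motivated by insider trading," *Annals of Applied Probability*, vol. 32, 2022.

[12] P. Dworczak and A. Kolotilin, "The persuasion duality," *Theoretical Economics*, vol. 19, 2024.

[13] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu, "Accelerating Gaussian diffusions," *Annals of Applied Probability*, vol. 3, 1993.

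[14] R. T. Rockafellar, "A dual approach to solving nonlinear programming problems by unconstrained optimization," *Mathematical Programming*, vol. 5, 1973.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[16] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Review*, vol. 49, 2007.

[17] S. L. Braunstein and C. M. Caves, "Statistical distance and the geometry of quantum states," *Physical Review Letters*, vol. 72, 1994.

[18] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Transactions on Automatic Control*, vol. 64, 2019.
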